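# On the Doubly Exponential Worst Case of an Entropy Function Based Non-Interior Continuation Method for Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Han, Huang and Birbil proved that an entropy smoothing method solves a vertical linear complementarity problem with a $P_0$ and $R_0$ matrix in finitely many iterations, under a uniqueness or strict complementarity assumption. We show that the number of iterations can be doubly exponential in the input length. With the published parameters and exact arithmetic, the method started at the origin needs more than $10^{428}$ iterations on a problem with a $3\times3$ zero-one matrix and constant vector $-(2,3,1)^\top$.

More generally, every integer $P_0$ and $R_0$ matrix that is not column sufficient has integer instances of magnitude $O(T)$ that require $e^{\Omega(T)}$ iterations. This assumes a start close to the boundary of the neighborhood used by the method. For a start on the boundary, no choice of damping factors and non-increasing smoothing parameters helps. For a fixed integer matrix, fixed parameters and fixed neighborhood width, we prove a matching upper bound $e^{O(T)}$. It improves to $O(T^2)$ for square monotone matrices and, with a modified step rule, to $O(T)$ for square sufficient matrices.

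**Mathematics Subject Classifications.** 90C33, 90C60, 65K10

**Key words:** Column sufficient matrix, Entropy function, Iteration complexity, Non-interior continuation method, Vertical linear complementarity problems

## 1. Introduction

Let $N\in\mathbb R^{m\times n}$ consist of blocks $N^i\in\mathbb R^{m_i\times n}$, $i=1,\dots,n$, and partition $q\in\mathbb R^m$ in the same way. For $1\le j\le m_i$, write $a_{ij}$ for row $j$ of $N^i$ and $q_{ij}$ for the corresponding entry of $q$. We add to block $i$ the row $a_{i0}:=e_i^\top$ with $q_{i0}:=0$, and put $\ell_{ij}(x):=a_{ij}x+q_{ij}$. The vertical linear complementarity problem (VLCP) of Cottle and Dantzig [4] asks for $x$ such that

$$\min_{0\le j\le m_i}\ell_{ij}(x)=0,\qquad i=1,\dots,n.\tag{1}$$

The square case $m_1=\dots=m_n=1$ is the ordinary linear complementarity problem [6].

Entropic smoothing replaces the left side of (1) by

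$$H_i(x,\mu):=-\mu\ln\sum_{j=0}^{m_i}\exp(-\ell_{ij}(x)/\mu),\qquad\mu>0.$$

A non-interior continuation method takes damped Newton steps for $H(\cdot,\mu)=0$ and reduces $\mu$, while keeping its iterates in the neighborhood $\|H(x,\mu)\|\le\beta\mu$. Peng and Lin [15] developed such a method for VLCP. Fang, Han, Huang and Birbil [10] incorporated an active set test and proved finite termination for $P_0$ and $R_0$ matrices, assuming uniqueness or strict complementarity. They gave no iteration bound, but none of their reported runs takes more than five iterations. In this paper we ask what bound can replace the word "finite".

Upper bounds are available for the algebraic smoothing function of Chen, Harker, Kanzow and Smale. Burke and Xu [2] obtained bounds in terms of condition numbers for $P$-matrices. Dai, Diao, Liu and Zhang [8] obtained a polynomial bound for symmetric cone programming. As for lower bounds, Dussault, Frappier and Gilbert [9] showed that a globalized Newton-min method can need $n$ iterations. Bounds exponential in the dimension are known for pivoting methods [14] and for log-barrier interior point methods [1]. The $P_0$ problem is also NP-hard [12]. These negative results all require a growing dimension. In fixed dimension, and with fixed block sizes, (1) is solved by examining a fixed number of active sets.

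We keep the matrix fixed and let the magnitude $T$ of the integer vector $q$ grow, so that the input length is $O(\log T)$. Our results concern exact arithmetic.

- For one $3\times3$ matrix, the method of [10] with its published parameters needs $e^{\Omega(T)}$ iterations from every point of a cube about the origin (Theorem 4.1).
- Every integer $P_0$ and $R_0$ matrix that is not column sufficient admits instances and starting points with such a bound (Theorem 4.2). Here $\beta$ must be close to its smallest admissible value. If it equals that value, the bound holds for all damping factors and all non-increasing sequences of smoothing parameters.
- For fixed parameters and fixed $\beta$, the order $e^{O(T)}$ is never exceeded. The stalling behind our lower bounds does not occur for column sufficient matrices. Polynomial bounds in $T$ hold for square monotone matrices and, after a change of step rule, for square sufficient matrices (Theorems 5.1–5.3).

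The hard instances have a unique, strictly complementary solution with independent active rows. They therefore satisfy both alternative hypotheses of [10], as well as non-singularity at the solution.

The closest earlier phenomenon known to us is the convergence of line search Newton iterations to singular points that are not solutions, found by Powell [16] and studied in [3]. In our setting the Jacobian is non-singular everywhere and the method does terminate. The delay arises because the entropic weights can make the Jacobian exponentially close to singular along a curved valley.

Section 2 collects properties of the entropy function and of the matrix classes. Section 3 recalls the algorithm and proves the main estimate. Sections 4 and 5 contain the lower and upper bounds.

## 2. Basic concepts and properties

Norms are Euclidean unless marked otherwise, and $\mathbf 1$ is the vector of ones. Put $\bar m:=1+\max_i m_i$, $L:=\sqrt n\ln\bar m$ and $H_i(x,0):=\min_j\ell_{ij}(x)$. The *weights*

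$$\lambda_{ij}:=\exp\big((H_i(x,\mu)-\ell_{ij}(x))/\mu\big)$$

sum to one in each block. Row $i$ of $J:=\nabla_xH(x,\mu)$ is $J_i=\sum_j\lambda_{ij}a_{ij}$.

**LEMMA 2.1.**

(i) *If $0\le\mu'\le\mu$, then $0\le H_i(x,\mu')-H_i(x,\mu)\le(\mu-\mu')\ln\bar m$.*

(ii) *Let $Jd=-H(x,\mu)$, and let $\lambda'$ denote the weights at $(x+\theta d,\mu)$. Then*

$$H_i(x+\theta d,\mu)=(1-\theta)H_i(x,\mu)-\mu D_i,\tag{2}$$

*where, with $z_{ij}:=\theta(J_i-a_{ij})d/\mu$,*

$$D_i=\sum_j\lambda_{ij}\ln\frac{\lambda_{ij}}{\lambda'_{ij}}=\ln\Big(1+\sum_j\lambda_{ij}(e^{z_{ij}}-1-z_{ij})\Big).\tag{3}$$

*Moreover,*

$$D_i\ge\sum_j\Big(\sqrt{\lambda_{ij}}-\sqrt{\lambda'_{ij}}\Big)^2.\tag{4}$$

*Proof.* Part (i) follows from $-\partial H_i/\partial\mu=-\sum_j\lambda_{ij}\ln\lambda_{ij}\in[0,\ln\bar m]$.

For (ii), write $H_i=\ell_{ij}+\mu\ln\lambda_{ij}$ at both points and average the difference with the weights $\lambda_{ij}$. This gives (2) with the first expression in (3). The definition of $H_i$ gives $D_i=\ln\sum_j\lambda_{ij}e^{z_{ij}}$, which is the second expression because $\sum_j\lambda_{ij}z_{ij}=0$. Finally, apply $-\ln t\ge1-t$ to $t=\sqrt{\lambda'_{ij}/\lambda_{ij}}$ to obtain (4). This is the classical comparison between relative entropy and Hellinger distance. □

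A *selection* is an $n\times n$ matrix $B$ whose $i$th row $b_i$ is chosen from $a_{i0},\dots,a_{im_i}$. The chosen entries of $q$ form the vector $q_B$. A non-singular selection is a *basis*. The identity matrix is always a basis.

**DEFINITION 2.1.** The matrix $N$ is a $P_0$ matrix if $\det B\ge0$ for all selections. It is an $R_0$ matrix if (1) with $q=0$ has only the zero solution. It is *column sufficient* if there is no vector $v$ such that

$$\min_j a_{ij}v\le0\le\max_j a_{ij}v\quad\text{for all }i,\tag{5}$$

with both inequalities strict for some $i$. A square matrix is *sufficient* if it and its transpose are column sufficient.

The first two notions are those of [10], since the determinants of selections are the principal minors of the representative submatrices. For square matrices the last two are those of [7]. Every monotone matrix, meaning that $x^\top Nx\ge0$ for all $x$, is sufficient.

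If $N$ is a $P_0$ and $R_0$ matrix, then (1) is solvable for every $q$ [10, Lemma 4.2]. For a $P_0$ matrix, expanding the determinant row by row gives

$$\det J\ge\prod_i\lambda_{i0}>0.\tag{6}$$

Given a basis $B$, write a row vector as $h=\sum_k h[k]\,b_k$. Let $P$ be a set of blocks and let $h^l$ be a row of block $l$ for $l\in P$. Replacing each $b_l$ by $h^l$ multiplies $\det B$ by the determinant of

$$\big(h^l[k]\big)_{l,k\in P}.\tag{7}$$

Hence, if $N$ is a $P_0$ matrix, so is (7). In particular, (7) cannot strictly reverse the sign of every component of a vector [6].

The next lemma is a vertical version of the reduction to principal pivot submatrices of order two due to Cottle and Guu [5].

**LEMMA 2.2.** *Let $N$ be a $P_0$ matrix that is not column sufficient. Then there are a basis, distinct blocks $k,l$, a row $f$ of block $k$ and a row $h$ of block $l$ such that*

$$f[k]=f[l]=0,\qquad h[k]\ne0.$$

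*Proof.* Suppose the contrary. Consider any basis and rows $f,h$ of distinct blocks $k,l$ with $f[k]=0$ and $h[k]\ne0$. Then $f[l]\ne0$, so replacing $b_k,b_l$ by $f,h$ gives a basis. We call this a double exchange.

Let $v$ satisfy (5), strictly in block $l_0$. Let $Q$ be the set of blocks containing a row that vanishes on $v$. For a basis put $W:=\{l:b_lv\ne0\}$, and call the basis minimal if $|W|$ is as small as possible.

Consider a minimal basis. If $k\in W\cap Q$ and $f$ is a row of block $k$ with $fv=0$, then $f[k]=0$. Otherwise, replacing $b_k$ by $f$ would reduce $|W|$. It follows that every row $h$ of a block $l\in W$ satisfies

$$h[k]=0\quad\text{for all }k\in(W\cap Q)\setminus\{l\},\tag{8}$$

since otherwise a double exchange would reduce $|W|$.

Suppose that $P:=W\setminus Q$ is non-empty. By (5), each block $l\in P$ has a row $h^l$ with $(h^lv)(b_lv)<0$. By (8), $h^lv=\sum_{k\in P}h^l[k]\,b_kv$. This contradicts the $P_0$ property of (7). Thus $W\subseteq Q$.

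Now (8) gives $hv=h[l]\,b_lv$ for every row $h$ of a block $l\in W$, and $h[l]\ge0$. Hence $l_0\notin W$ for every minimal basis.

Finally, choose a row $h$ of block $l_0$ with $hv\ne0$. Then $h[k]\ne0$ for some $k\in W\subseteq Q$. The double exchange with a row of block $k$ vanishing on $v$ replaces $k$ by $l_0$ in $W$. The new basis is again minimal, a contradiction. □

## 3. The algorithm

The following is Algorithm 3.1 of [10] in our notation. By its *parameters* we mean $\sigma_1,\sigma_2,\alpha_1,\alpha_2,\gamma\in(0,1)$, $p\ge1$ and $\mu_0>0$.

**ALGORITHM 3.1.** Choose $x^0$ and $\delta\ge0$ such that $\beta:=\|H(x^0,\mu_0)\|/\mu_0+\delta>0$. Set $k:=0$.

*Step 1.* Stop if $x^k$ solves (1).

*Step 2.* If $\mu_k\le\gamma$, put $E_k:=\{(i,j):\ell_{ij}(x^k)\le\sqrt{\mu_k}\}$. If $E_k$ meets every block and the system

$$\ell_{ij}(y)=0\ \text{ for }(i,j)\in E_k,\qquad \ell_{ij}(y)\ge0\ \text{ otherwise}\tag{9}$$

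has a solution, output it and stop.

*Step 3.* Solve $J(x^k,\mu_k)d^k=-H(x^k,\mu_k)$. Take the largest $\theta_k\in\{1,\alpha_1,\alpha_1^2,\dots\}$ with

$$\|H(x^k+\theta_kd^k,\mu_k)\|\le(1-\sigma_1\theta_k)\beta\mu_k,$$

and put $x^{k+1}:=x^k+\theta_kd^k$. Take the largest

$$\tau_k\in\big\{\max\{1,(1-\mu_k^p)/\sigma_2\},\ \alpha_2,\ \alpha_2^2,\dots\big\}$$

such that $\mu_{k+1}:=(1-\sigma_2\tau_k)\mu_k$ satisfies

$$\|H(x^{k+1},\mu_{k+1})\|\le\beta\mu_{k+1}.\tag{10}$$

Increase $k$ and return to Step 1.

Step 2 merges the four cases in [10]. It can differ from the original only when $q\ge0$ has a zero entry, in which case $x=0$ is a degenerate solution and our version may stop earlier. None of our hard instances is of this kind. The experiments in [10] use

$$\mu_0=0.0005,\qquad\sigma_2=0.001,\qquad\alpha_2=0.85,\qquad\delta=10^{-5}.\tag{11}$$

An *iteration* is one execution of Step 3. A *Newton run* follows the same scheme, but may choose any $\theta_k\in[0,1]$ and $\mu_{k+1}\in(0,\mu_k]$ satisfying (10). Write $H^k:=H(x^k,\mu_k)$, and let $D^k:=\sum_iD_i$ be the sum of the quantities (3) in iteration $k$.

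When $H^k$ is negative, the terms $D_i$ in (2) increase the residual. They must be paid for by the initial slack $\delta$ or by the progress $\theta_k$. The next lemma makes this precise.

**LEMMA 3.1.** *Let $\omega,\varepsilon>0$ and assume*

$$H^0\le-2\omega\beta\mu_0\mathbf 1,\qquad\omega\beta\ge2\ln\bar m.\tag{12}$$

*Suppose that a Newton run has performed $K$ iterations, that $\theta_k\le\varepsilon$ for $k<K$, and that $K\varepsilon\le1/4$.*

(i) *For $k\le K$ we have $H^k\le-\omega\beta\mu_0\mathbf 1$ and $\mu_k\ge\omega\mu_0$. If iteration $k\le K$ is performed, then $D^k\le\beta/\omega$.*

(ii) *Suppose that $\delta=0$, or that the run is Algorithm 3.1 and*

$$\delta+2\beta\varepsilon/\alpha_2\le\sigma_2\alpha_2\omega\beta/2.\tag{13}$$

*Then*

$$\sum_{k<K}\sqrt{D^k}\le\frac1\omega\left(\frac{4\sqrt\delta}{\alpha_2}+K\sqrt{\frac{2\beta\varepsilon}{\alpha_2}}\right).\tag{14}$$

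*Proof.* Since $\|H^0\|\le\beta\mu_0$, (12) gives $\omega\le1/(2\sqrt n)$ and hence $\beta\ge4L$. Define the slack $g(x,\mu):=\beta\mu-\|H(x,\mu)\|$. For any $\beta$ and $\mu'\le\mu$, Lemma 2.1(i) gives

$$(\beta-L)(\mu-\mu')\le g(x,\mu)-g(x,\mu')\le(\beta+L)(\mu-\mu').\tag{15}$$

Put $g_k:=g(x^k,\mu_k)$ and $g_k':=g(x^{k+1},\mu_k)$. Then $g_0=\delta\mu_0$ and $g'_k\ge g_{k+1}\ge0$.

(i) By Lemma 2.1,

$$H^{k+1}\le(1-\theta_k)H^k+(\mu_k-\mu_{k+1})(\ln\bar m)\mathbf 1.$$

Since $\prod_{k<K}(1-\theta_k)\ge3/4$, for $k\le K$ we obtain

$$H^k\le\tfrac34H^0+\mu_0(\ln\bar m)\mathbf 1\le-\omega\beta\mu_0\mathbf 1.$$

Together with $\|H^k\|\le\beta\mu_k$, this gives $\mu_k\ge\omega\mu_0$ and $H^k/\|H^k\|\le-\omega\mathbf 1$. Taking the inner product of (2) with this unit vector yields

$$\|H(x^{k+1},\mu_k)\|\ge(1-\theta_k)\|H^k\|+\omega\mu_kD^k.$$

Equivalently,

$$g'_k+\omega\mu_kD^k\le g_k+\theta_k\|H^k\|.\tag{16}$$

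The right side is at most $\beta\mu_k$, which proves (i).

(ii) If $\delta=0$, summing (16) gives $\omega^2\sum_{k<K}D^k\le K\beta\varepsilon$. The Cauchy–Schwarz inequality then gives (14).

For Algorithm 3.1, put $\rho:=1-\alpha_2/2$ and $\varphi_k:=\rho^k\delta+2\beta\varepsilon/\alpha_2$. We claim that

$$g_k+\beta\varepsilon\mu_0\le\mu_0\varphi_k,\qquad k\le K.$$

This is clear for $k=0$. If it holds for some $k<K$, then (16) and (13) give

$$g'_k\le\mu_0\varphi_k\le\sigma_2\alpha_2\beta\mu_k/2<(\beta-L)\sigma_2\alpha_2\mu_k.$$

By (15), all trial values $\tau\ge\alpha_2$ are rejected. Thus $\tau_k/\alpha_2$ is a rejected trial value, and (15) gives $g'_k<(\beta+L)\sigma_2\tau_k\mu_k/\alpha_2$. Consequently,

$$g_{k+1}\le g'_k-(\beta-L)\sigma_2\tau_k\mu_k\le\Big(1-\alpha_2\frac{\beta-L}{\beta+L}\Big)g'_k\le\rho\mu_0\varphi_k.$$

Since $\rho\varphi_k+\beta\varepsilon=\varphi_{k+1}$, the claim follows.

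Now (16) gives $\omega^2D^k\le\varphi_k$ for $k<K$. Sum the square roots and use $1-\sqrt\rho\ge\alpha_2/4$. □

## 4. Lower bounds

### Case 1: A Problem in Three Variables

For $T>0$, consider

$$N=\begin{pmatrix}1&1&0\\1&1&0\\0&1&1\end{pmatrix},\qquad q=-T\begin{pmatrix}2\\3\\1\end{pmatrix},\qquad s=Nx+q.\tag{17}$$

All principal minors of $N$ are $0$ or $1$, and $N$ is non-negative with positive diagonal. Hence it is a $P_0$ and $R_0$ matrix.

Since $s_1-s_2\equiv T$, every solution has $x_1=0$. This forces $x_2=3T$ and then $x_3=0$. The unique solution is therefore $x^*=(0,3T,0)^\top$, with $s^*=(T,0,2T)^\top$. It is strictly complementary, and its active rows are independent.

**THEOREM 4.1.** *Let $\kappa:=T/\mu_0\ge100+1/(\sigma_2\alpha_2^2)$ and $\|x^0\|_\infty\le T/4$. On problem (17), Algorithm 3.1 with $0\le\delta\le(\alpha_2/200)^2$ performs more than*

$$K_*:=10^{-4}\sqrt{\alpha_2/\kappa}\;e^{\kappa/2}$$

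*iterations. So does every Newton run with $\delta=0$.*

*Proof.* At $x^0$ we have $\|s-q\|_\infty\le T/2$, so $s_i\le-T/2<x_i$ for all $i$. Lemma 2.1(i) gives

$$H^0\le-(T/2)\mathbf 1,\qquad2\kappa\le\beta\le5\kappa.$$

Take $\omega:=1/20$ and $\varepsilon:=1000e^{-\kappa}$. Then (12) holds and $K_*\varepsilon\le1/4$. Since $\sigma_2\alpha_2^2\ge1/\kappa$ and $\kappa\ge100$, each term on the left of (13) is at most $\sigma_2\alpha_2\beta/80$. Thus (13) holds as well.

The weights $t_i:=\lambda_{i0}$ are

$$t_1=\frac1{1+e^{(2T-x_2)/\mu}},\qquad t_2=\frac1{1+e^{(3T-x_1)/\mu}},\qquad t_3=\frac1{1+e^{(T-x_2)/\mu}},$$

and $H_i=s_i+\mu\ln(1-t_i)$.

We prove by induction on the integer $K\le K_*$ that the run reaches $x^K$, that $\theta_k\le\varepsilon$ for $k<K$, and that

$$x_1^k\le T,\qquad-T/4\le x_2^k<T\qquad(k\le K).\tag{18}$$

This holds for $K=0$. Assume it for $K$. At $(x^K,\mu_K)$ we then have $t_1,t_2\le e^{-\kappa}$ and $t_3<1/2$.

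*The run does not stop.* By Lemma 3.1(i), $s_i\le H_i+\mu_K\ln2<0$ for $i=1,2$. So $x^K$ is not a solution, and (9) contains the inconsistent equations $s_1=s_2=0$.

*The damping factor is small.* Put $\Delta:=t_1+t_2-t_1t_2\in(0,2e^{-\kappa}]$. The first two Newton equations give

$$d_1=-\frac{H_1-H_2+t_1H_2}{\Delta},\qquad d_2=\frac{H_1-H_2-t_2H_1}{\Delta}.$$

Here $H_1-H_2\ge T-\mu_0\ln2$ and $|H_i|\le5T$. Hence $d_1<0$ and $d_2\ge Te^\kappa/4$.

By Lemma 3.1(i) and the first expression in (3),

$$100\kappa\ge D^K\ge-\ln2+(1-t_3)\ln\frac1{1-t_3'}\ge-\ln2+\frac{x_2^{K+1}-T}{2\mu_K}.$$

It follows that $\theta_Kd_2=x_2^{K+1}-x_2^K\le202T$. Thus $\theta_K\le808e^{-\kappa}\le\varepsilon$.

*The run does not reach $x_2=T$.* Suppose that $K+1\le K_*$. By (4), Newton step $k$ increases $\sqrt{t_3}$ by at most $\sqrt{D^k}$. Reducing $\mu$ at a point with $x_2<T$ does not increase $t_3$. Therefore (14) gives

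$$\sqrt{t_3(x^{K+1},\mu_K)}\le e^{-3\kappa/8}+\frac{80\sqrt\delta}{\alpha_2}+2000K_*\sqrt{\frac\kappa{\alpha_2}}\,e^{-\kappa/2}\le0.1+0.4+0.2.$$

So $t_3(x^{K+1},\mu_K)<1/2$, which means $x_2^{K+1}<T$. The other inequalities in (18) follow from $d_1<0<d_2$.

The induction is complete, and the run does not stop at any $K\le K_*$. □

Evaluating $K_*$ at $\kappa=2000$ and $\kappa=80000$ gives the following.

**COROLLARY 4.1.** *Use the published values (11). For $T=1$ and $x^0=0$, Algorithm 3.1 needs more than $10^{428}$ iterations on (17). For $T=40$, it needs more than $10^{17000}$ iterations from every $x^0\in[-10,10]^3$.*

This cube contains $(a,a,a)^\top$ for every starting value $a$ used in the experiments of [10].

### Case 2: Every Matrix That Is Not Column Sufficient

In this subsection, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $N$ and the parameters. Their values may change between occurrences.

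**THEOREM 4.2.** *Fix the parameters and an integer $P_0$ and $R_0$ matrix $N$ that is not column sufficient. There are $c,C,\delta_0>0$ such that, for every integer $T\ge C$, there are integer vectors $q$ and $x^0$ with*

$$\|q\|,\ \|x^0\|\le CT,\qquad c\le\|H(x^0,\mu_0)\|\le C,$$

*and with the following properties.*

(i) *Problem (1) has a unique solution. It is strictly complementary, and its active rows form a basis.*

(ii) *Algorithm 3.1 with $0\le\delta\le\delta_0$ performs more than $K_*:=c\,e^{T/(2\mu_0)}$ iterations, and its first $\lfloor K_*\rfloor$ steps have total length at most one. The same holds for every Newton run with $\delta=0$.*

*Proof.* Take the basis $B$ and the rows $f,h$ of Lemma 2.2. After renumbering, $f$ lies in block 1 and $h$ in block 2. Thus

$$f=\sum_{l\ge3}f[l]\,b_l,\qquad h,b_2,\dots,b_n\ \text{are linearly independent}.\tag{19}$$

Call the rows $f,h,b_2,\dots,b_n$ *low*, and all other rows *high*.

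*Construction.* Any integers $\ell^0_{ij}$ can be prescribed as the values $\ell_{ij}(x^0)$, by setting $x_i^0:=\ell^0_{i0}$ and $q_{ij}:=\ell^0_{ij}-a_{ij}x^0$. Fix an integer $G\ge\max\{2^{m+n},4\mu_0\ln\bar m\}$. Give the low rows values in $[-2G,-G]$, with the same value for $h$ and $b_2$. Give the high rows values in $[T,T+G]$.

These values can be chosen so that

$$\text{the equations }\ell_{ij}(y)=0\text{ are inconsistent on every dependent set of rows.}\tag{20}$$

Indeed, fix one non-trivial relation $\sum u_{ij}a_{ij}=0$ for each dependent set. It suffices to have $\sum u_{ij}\ell^0_{ij}\ne0$. Since $h\ne b_2$, this is a non-zero linear form in the freely chosen values. It vanishes on at most a fraction $1/(G+1)$ of the choices, and there are at most $2^{m+n}$ forms.

(i) Let $x^*$ be a solution. By (20), exactly one row in each block is active, and these rows $b_l^*$ form a basis. Suppose that $x^*+v$ is another solution, and put $P:=\{l:b_l^*v\ne0\}\neq\emptyset$. For $l\in P$ we have $b^*_lv>0$, while a row $h^l$ of block $l$ that is active at $x^*+v$ satisfies $h^lv<0$. This contradicts the $P_0$ property of (7).

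(ii) Assume $\delta\le1$ and put $\omega:=G/(2\beta\mu_0)$. Since $-3G\le H^0_i\le-G$, condition (12) holds, and $\beta$ and $\omega$ lie between positive constants. Put $\xi:=e^{-T/\mu_0}$ and let $T$ be large.

Consider any $(x,\mu)$ with

$$\|x-x^0\|\le1,\qquad\omega\mu_0\le\mu\le\mu_0.\tag{21}$$

There $H=O(1)$, all high rows have weight $O(\xi)$, and the weights $\lambda_h,\lambda_b$ of $h,b_2$ are at least $c$. By (19),

$$J_1-\sum_{l\ge3}f[l]J_l=O(\xi),\qquad H_1-\sum_{l\ge3}f[l]H_l=\chi+O(\xi),$$

where $\chi$ is the same combination of the prescribed values of $f,b_3,\dots,b_n$. By (20), $\chi\ne0$. Since $\chi\det B$ is an integer, $|\chi|\ge c$. The Newton equation $Jd=-H$ therefore forces

$$\|d\|\ge c/\xi.\tag{22}$$

Consequently $Jd=O(\xi\|d\|)$, and

$$b_ld=O(\xi\|d\|)\quad(l\ge3),\qquad\lambda_h\,hd+\lambda_b\,b_2d=O(\xi\|d\|).$$

By the independence in (19), one of $|hd|$ and $|b_2d|$ is at least $c\|d\|$. The last relation then shows that both are at least $c\|d\|$, and that $hd$ and $b_2d$ have opposite signs. Hence a row of block 2 with weight at least $c$ has $z_{2j}\ge c\theta\|d\|$ in (3). Every term $e^z-1-z$ is non-negative, so

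$$e^{D_2}\ge1+c\,\theta^2\|d\|^2.\tag{23}$$

If a step from (21) has $D_2\le\beta/\omega$, then (22) and (23) give constants $C_1,C_2$ with

$$\theta\le\varepsilon:=C_1\xi,\qquad\theta\|d\|\le C_2\sqrt{D_2}.\tag{24}$$

Choose $\delta_0$ and the constant in $K_*=c\,\xi^{-1/2}$ small enough. Then, for all large $T$ and all $\delta\le\delta_0$, condition (13) holds, $K_*\varepsilon\le1/4$, and the right side of (14) at $K=K_*$ is at most $1/C_2$.

We now use induction on $K\le K_*$. Suppose that the run has reached $x^K$, that all earlier steps satisfy (24), and that their total length is at most one. By Lemma 3.1(i), $(x^K,\mu_K)$ satisfies (21) and $H^K\le-(G/2)\mathbf 1$. The rows $f,b_3,\dots,b_n$ have values within $O(\xi)$ of the corresponding components of $H^K$, so these values are negative. Thus Step 1 does not stop the run, and by (19) and (20) neither does Step 2.

By Lemma 3.1(i), the next step also satisfies (24). If $K+1\le K_*$, then (14) gives

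$$\sum_{k\le K}\theta_k\|d^k\|\le C_2\sum_{k\le K}\sqrt{D^k}\le1.$$

This completes the induction. □

Three is the smallest dimension to which the theorem applies. Lemma 2.2 needs two blocks, and for $n=2$ it gives a zero row $f$. A zero row is incompatible with solvability for every $q$.

## 5. Upper bounds

Throughout this section, $N$ is an integer $P_0$ and $R_0$ matrix, and $q$ is an integer vector with $\|q\|_\infty\le T$, where $T\ge1$. The point $x^0$ and the slack $\delta$ are arbitrary. We assume neither uniqueness nor strict complementarity. As stated in Step 2, system (9) is treated as a linear feasibility problem.

The symbols $C$ and $1/c$, and the constants in $O(\cdot)$, now denote positive numbers bounded by a polynomial in $\beta+1/\beta$. The polynomial depends only on $N$ and the parameters.

**LEMMA 5.1.**

(i) *In every iteration of a Newton run, $\mu_k\ge c$ and all weights are at least $e^{-CT}$. All iterates satisfy $\|x^k\|\le CT$.*

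(ii) *A trial step with $\theta\|d^k\|\le c$ satisfies*

$$\sum_iD_i\le C\theta^2\sum_{i,j}\lambda_{ij}(a_{ij}d^k)^2.$$

(iii) *Algorithm 3.1 accepts a trial value $\theta$ whenever $\sum_iD_i\le(1-\sigma_1)\beta\theta$. Moreover, its steps satisfy $\sum_k\theta_k\le C$.*

*Proof.* (i) Suppose that $\mu_k\le\min\{\gamma,(\beta+L)^{-2}\}$. Then $|H_i(x^k,0)|\le\sqrt{\mu_k}$. So $E_k$ meets every block, and $x^k$ violates each condition in (9) by at most $\sqrt{\mu_k}$.

If (9) is infeasible, Farkas' lemma gives a vector $u$ with $\sum u_{ij}a_{ij}=0$, with $u_{ij}\ge0$ outside $E_k$, and with $\sum u_{ij}q_{ij}<0$. We may take $u$ from a finite set of integer cone generators depending only on $N$. Then

$$-1\ge\sum u_{ij}q_{ij}=\sum u_{ij}\ell_{ij}(x^k)\ge-\|u\|_1\sqrt{\mu_k}.$$

Hence Step 3 is reached only if $\mu_k\ge c$.

The $R_0$ property and homogeneity give $c\|x\|\le\|H(x,0)\|+\sqrt n\,T$. Thus $\|x^k\|\le CT$, and the bound on the weights follows from their definition.

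(ii) Here $|z_{ij}|\le1$. Use $e^z-1-z\le z^2$ in (3), and bound the variance of the numbers $a_{ij}d^k$ by their second moment.

(iii) The first statement follows from (2). An accepted step leaves slack $g(x^{k+1},\mu_k)\ge\sigma_1\theta_k\beta\mu_k$. By (15), every trial value $\tau\le c\theta_k$ satisfies (10). Hence $\mu_k-\mu_{k+1}\ge c\theta_k$, and summation proves the second statement. □

The next estimate is related to the characterization of sufficient matrices by uniformly bounded scaled inverses in [13]. For square $N$, write $\Lambda:=\operatorname{diag}(\lambda_{i0})$ and $\nu_i:=\min\{\lambda_{i0},\lambda_{i1}\}$.

**LEMMA 5.2.** *If $N$ is column sufficient, then for all positive weights summing to one in each block, and all $d$,*

$$\sum_j\lambda_{ij}|a_{ij}d|\le C\|Jd\|.\tag{25}$$

*If $N$ is square and sufficient, then also*

$$\|J^{-1}e_i\|\le C/\nu_i.\tag{26}$$

*Neither estimate requires the $R_0$ property.*

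*Proof.* Consider the cone of vectors $v$ such that $a_{ij}v\ge0$ whenever $a_{ij}d\ge J_id$, and $a_{ij}v\le0$ whenever $a_{ij}d\le J_id$. The vector $d$ violates these inequalities by at most $\|Jd\|$. By Hoffman's bound [11], the distance to a non-empty polyhedron is at most a constant times the largest violation. Only finitely many cones occur, so the cone contains a vector $v$ with $\|d-v\|\le C\|Jd\|$.

Since $J_id$ is an average of the numbers $a_{ij}d$, the vector $v$ satisfies (5). By column sufficiency, the numbers $a_{ij}v$ in any one block are all non-negative or all non-positive. Therefore

$$\sum_j\lambda_{ij}|a_{ij}v|=|J_iv|\le C\|Jd\|,$$

and (25) follows.

For (26), put $\tilde J:=\Lambda+(I-\Lambda)N^\top$. Applying (25) to $N^\top$ gives $\|\Lambda\tilde J^{-1}\|\le C$. Since $J^\top=(I-\Lambda)^{-1}\tilde J(I-\Lambda)$, we have

$$\big(J^{-1}\Lambda(I-\Lambda)\big)^\top=\Lambda\tilde J^{-1}(I-\Lambda).$$

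This matrix is bounded, which proves (26). □

**THEOREM 5.1.** *Under the assumptions of this section, Algorithm 3.1 stops within $e^{CT}$ iterations. If $N$ is column sufficient, then its first $K$ iterations satisfy*

$$K\le C\Big(1+\sum_{k<K}\|x^{k+1}-x^k\|\Big).\tag{27}$$

*Proof.* By (6) and Lemma 5.1(i), $\|d^k\|\le e^{CT}$. By Lemma 5.1(ii) and (iii), every trial value $\theta\le c/(1+\|d^k\|^2)$ is accepted. Thus $\theta_k\ge e^{-CT}$, while $\sum\theta_k\le C$. This proves the first claim.

If $N$ is column sufficient, (25) improves Lemma 5.1(ii) to

$$\sum_iD_i\le C\theta^2\|d^k\|\qquad\text{when }\theta\|d^k\|\le c.\tag{28}$$

Hence every trial step of length at most $c$ is accepted, and $\theta_k(1+\|d^k\|)\ge c$. Summation gives (27). □

In Theorem 4.2, $\beta$ stays between positive constants. Its lower bound is therefore optimal up to the constant in the exponent. The two theorems also show that (27) characterizes column sufficiency among integer $P_0$ and $R_0$ matrices.

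For monotone matrices we can bound the total length in (27). The argument compares the length of a direction with the progress of a linear function, as Tseng and Luo [17] did for affine scaling.

**THEOREM 5.2.** *If, in addition to the assumptions of this section, $N$ is square and monotone, then Algorithm 3.1 stops within $CT^2$ iterations.*

*Proof.* Put $S_i:=-\sum_j\lambda_{ij}\ln\lambda_{ij}$ and $\Gamma:=\Lambda(I-\Lambda)^{-1}$. Then $H=Jx+(I-\Lambda)q-\mu S$, so

$$d=-x-(N+\Gamma)^{-1}q+\mu J^{-1}S.$$

By Lemma 5.1(i), $S_i\le\nu_i(1-\ln\nu_i)\le CT\nu_i$. With (26), this gives $d=-(N+\Gamma)^{-1}q+O(T)$.

For an index set $P$, let $\pi_P:=\prod_{i\notin P}\Gamma_{ii}$, and let $A_P$ be the adjugate of $N_{PP}$ padded with zeros. The principal minor expansion and its derivative with respect to $N$ are

$$\det(N+\Gamma)=\sum_P\pi_P\det N_{PP},\qquad\operatorname{adj}(N+\Gamma)=\sum_{P\ne\emptyset}\pi_PA_P.$$

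The sets with $\det N_{PP}>0$ contribute $O(T)$ to $(N+\Gamma)^{-1}q$.

If $N_{PP}$ is singular, its left and right kernels coincide by monotonicity. Hence $A_P$ is symmetric of rank at most one. Its diagonal is non-negative, so it is positive semidefinite. Since $A_Pq$ is an integer vector,

$$\|A_Pq\|\le\|A_Pq\|^2\le C\,q^\top A_Pq.$$

Thus $d=-w+O(T)$ for a vector $w$ with $\|w\|\le Cq^\top w$. It follows that

$$\|d^k\|\le C_1T^2-C_2\,q^\top d^k,$$

with $C_1,C_2$ independent of $k$. Multiply by $\theta_k$ and sum. The last term telescopes, and Lemma 5.1 gives $\sum\theta_k\|d^k\|\le CT^2$. Now apply (27). □

Our last result shows that the lower bound for arbitrary Newton runs fails for every square sufficient matrix. Consider the following *short step rule*, with a parameter $\eta\in(0,1]$.

- If $\|H^k\|>\beta\mu_k/2$, take $\theta_k=\eta/(1+\|d^k\|)$ and $\mu_{k+1}=\mu_k$.
- Otherwise take $\theta_k=0$ and $\mu_{k+1}=\big(1-\frac{\beta}{2(\beta+L)}\big)\mu_k$.

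**THEOREM 5.3.** *Suppose, in addition to the assumptions of this section, that $N$ is square and sufficient. There is $\eta>0$, depending only on $N$, $\beta$ and the parameters, for which the short step rule defines a Newton run that stops within $CT$ iterations.*

*Proof.* The reductions of $\mu$ satisfy (10) by (15). By Lemma 5.1(i), there are at most $C$ of them. It remains to study one phase with fixed $\mu$.

For each selection $B$ and index set $P$, fix an integer basis of the space of vectors $u$ supported in $P$ with $u^\top B=0$. Let $\mathcal U$ be the finite set of resulting pairs $(B,\pm u)$.

By (2) and (28), $H^{k+1}=(1-\theta_k)H^k-r^k$ with $\|r^k\|\le C\eta\theta_k$ when $\eta$ is small. Choose $\eta\ge c$ so that

$$\|r^k\|\le\theta_k\beta\mu/4,\qquad|u^\top r^k|\le\theta_k/4\quad\text{for all }(B,u)\in\mathcal U.$$

Each step then reduces $\|H\|$ by at least $\theta_k\beta\mu/4$. So (10) holds, and $\sum\theta_k\le4$ within the phase.

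At an iterate $x$, let $B$ select a row of largest weight in each block. Then

$$|H_i-(Bx+q_B)_i|\le C\nu_i,\qquad\|J_i-b_i\|\le C\nu_i.\tag{29}$$

Let $\zeta\le1$ be the largest number for which the equations $(By+q_B)_i=0$ with $\nu_i<\zeta$ are consistent. Then $\zeta\ge\min_i\nu_i\ge e^{-CT}$.

For these indices the system $b_iv=(Bx+q_B)_i$ is also consistent, and its right side is bounded by $C$. It therefore has a solution with $\|v\|\le C$. By (29), $|(Jv-H)_i|$ is at most $C\nu_i$ when $\nu_i<\zeta$, and at most $C$ otherwise. In both cases it is at most $C\nu_i/\zeta$. Since $d=J^{-1}(Jv-H)-v$, estimate (26) gives $\|d\|\le C/\zeta$. Hence $\theta_k\ge c\zeta$.

At most $C$ steps of the phase have $\zeta=1$. If $\zeta<1$, the equations with $\nu_i\le\zeta$ are inconsistent. Some pair $(B,u)\in\mathcal U$, with $u$ supported on these indices, then satisfies $u^\top q_B\ge1$. Charge the step to this pair, and put $\psi_k:=u^\top H^k-u^\top q_B$. By (29), $|\psi_k|\le C\zeta$, so

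$$\theta_k\ge c\max\{|\psi_k|,e^{-CT}\}.\tag{30}$$

Fix a pair $(B,u)$. At most $C$ steps charged to it have $|\psi_k|>1/2$. At all its other charged steps, $u^\top H^k\ge1/2$. Throughout the phase,

$$u^\top H^{k+1}\le(1-\theta_k)u^\top H^k+\theta_k/4.$$

Thus $u^\top H^k$ decreases by at least $\theta_k/4$ per step while it is at least $1/2$, and it stays below $1/2$ afterwards. In particular, $\psi_k$ decreases monotonically through the last charged step with $|\psi_k|\le1/2$.

Cover $[-1/2,1/2]$ by $[-e^{-CT},e^{-CT}]$ and $O(T)$ dyadic intervals. By (30), each interval contains $\psi_k$ for at most $C$ charged steps. Summing over intervals, pairs and phases proves the theorem. □

## 6. Conclusion

Under the hypotheses of [10], finite termination cannot be strengthened to a bound polynomial in the magnitude of the data, or even to one singly exponential in the input length. For a fixed integer $P_0$ and $R_0$ matrix that is not column sufficient, with fixed parameters and $\beta$ in a suitable fixed interval, the worst case is $e^{\Theta(T)}$.

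The lower bounds use a small initial slack $\delta$, and we do not claim them for large slack. We have also not determined whether the unmodified algorithm is polynomial in $T$ on all sufficient matrices, or whether Theorem 5.3 extends to all column sufficient matrices.
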